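# Path and Dual Consistency through Closed Sets of Values

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main result of Lecoutre, Cardon and Vion on second-order consistencies: dual consistency (DC) is equivalent to path consistency (PC) on binary constraint networks, whereas conservative dual consistency (CDC) is strictly stronger than partial path consistency (PPC) and conservative path consistency (CPC). The equivalence, and the fact that CDC implies PPC, follow from one elementary lemma about the values that survive a singleton check. CDC is separated from PPC by a network with six constraints, each forbidding a single pair of values. The proof needs no induction on propagation, no theory of second-order closures, no theorem on triangulated graphs and no computer check. For networks with non-empty domains, we also recover their comparisons with 3-consistency and the singleton consistencies, using examples that can all be verified by hand.

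## 1. Introduction

Constraint solvers shorten their search by discarding assignments that local reasoning shows to be useless. Arc consistency discards single values. A *second-order* consistency discards pairs of values. The classical example is path consistency (PC, Montanari, 1974; Mackworth, 1977). Since enforcing PC may create new constraints, two restrictions to existing constraints have been proposed: partial path consistency (PPC, Bliek & Sam-Haroud, 1999) and conservative path consistency (CPC, Debruyne, 1999). Dual consistency (DC) and its conservative form CDC (Lecoutre, Cardon, & Vion, 2007a, 2007b) test a pair differently. One value is assigned, generalized arc consistency (GAC) is enforced, and the other value must survive.

Lecoutre, Cardon and Vion (2011), hereafter LCV, compared these properties. Their central result is that DC and PC coincide on binary networks, but that their conservative forms do not: CDC is strictly stronger than PPC, which is strictly stronger than CPC. To derive DC from PC, they use an induction on the sequence of values removed by propagation. They then compare the PC-closure with the DC-closure, whose existence comes from a theory of stable consistencies. To separate CDC from PPC, they use a computer-checked network, together with the theorem of Bliek and Sam-Haroud that PPC and CPC agree on triangulated graphs. We know of no simpler complete proof in the literature.

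In this paper, both steps are replaced by direct arguments. For the first, we observe that path consistency already says that the values compatible with a given value support one another, so there is no propagation to follow. For the second, we use a variable with three values and three neighbours, each of which can rule out one value. Propagation reaches this variable from three sides, but a path meets only two sides at each visit.

Several ingredients have precedents. McGregor (1979) established strong path consistency by means of singleton checks. The closest antecedent of our Proposition 2 is the argument of Debruyne and Bessière (2001, Theorem 8) that strong path consistency implies singleton arc consistency. LCV (Section 5) also remark that forward checking suffices once the nogoods found by a singleton check have been recorded. The walk in our Proposition 1 is the one LCV use for their Proposition 13. The gap between propagation along paths and along trees, with Horn formulas as the typical example, is discussed by Kozik (2016). Representing a clause by a variable whose values name its literals is also a familiar device (see Walsh, 2000). Our contribution is the short proof built from these ideas, and in particular the separating network of Proposition 4.

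Section 2 gives the definitions, and Section 3 contains the whole proof of the main theorem. Section 4, on which that proof does not depend, treats the other consistencies compared by LCV. Section 5 concludes.

## 2. Technical Background

The definitions below are those of LCV, in lighter notation.

### 2.1 Constraint Networks

A *constraint network* (CN) $P$ consists of finitely many variables with finite domains, and of constraints of arity at least two, no two of them on the same set of variables. It is *binary* if all its constraints have arity two. Two variables are *linked* if there is a binary constraint between them.

A *value* of a variable $x$ is a couple $u=(x,a)$ with $a\in\mathrm{dom}(x)$. Two values $u,v$ are *compatible*, written $u\sim v$, if either $u=v$, or they belong to distinct variables and satisfy the binary constraint between these variables, if there is one. By a *pair* we always mean two compatible values of distinct variables. A pair is *linked* if its variables are.

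A *support* on a constraint is an allowed tuple made of current values. A CN is *GAC-consistent* (*arc-consistent* in the binary case) if every value occurs in a support on every constraint involving its variable. This property is preserved by unions of subdomains, so there is a greatest choice of subdomains that has it. The resulting CN is $GAC(P)$, and we write $GAC(P)=\bot$ if one of its domains is empty. The CN $P|_u$ is obtained by reducing the domain of the variable of $u$ to $u$ alone.

### 2.2 Consistencies

For a value $u$, we define
$$N(u)=\{v : v\sim u\},\qquad G(u)=\text{the set of values of } GAC(P|_u),$$
with $G(u)=\emptyset$ when $GAC(P|_u)=\bot$.

A *path* is any sequence of variables $\langle x_1,\dots,x_k\rangle$ with $x_1\ne x_k$. Repetitions are allowed, and the *length* is $k-1$. It is a *closed graph-path* if consecutive variables are linked and $x_1$ is linked to $x_k$. A pair $\{u,v\}$ on $x_1,x_k$ is *consistent on* the path if there is a chain
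$$u=u_1\sim u_2\sim\dots\sim u_k=v$$
in which $u_i$ is a value of $x_i$. Different occurrences of a variable may receive different values. The path is *consistent* if every pair on $x_1,x_k$ is consistent on it.

**Definition 1** (Path Consistencies). *A CN satisfies PC if every path is consistent, PPC if every closed graph-path is consistent, and CPC if every closed graph-path of length 2 is consistent.*

**Definition 2** (Dual Consistencies). *A pair $\{u,v\}$ is dual-consistent if $v\in G(u)$ and $u\in G(v)$. A CN satisfies DC if every pair is dual-consistent, and CDC if every linked pair is.*

The *strong* variant s$\phi$ of a consistency $\phi$ requires both $\phi$ and GAC. We say that $\phi$ is *stronger* than $\psi$ if every CN satisfying $\phi$ satisfies $\psi$, and *strictly stronger* if moreover the converse fails. If neither is stronger than the other, they are *incomparable*.

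## 3. Relationships between Path and Dual Consistencies

### 3.1 Results on Basic Consistencies

**Definition 3** (Closed Set). *A set $S$ of values is closed if, for every $v\in S$ and every variable $z$, some value of $z$ in $S$ is compatible with $v$.*

**Lemma 1.** *$G(u)$ is a closed subset of $N(u)$. On a binary CN, it contains every closed subset of $N(u)$.*

*Proof.* Let $v\in G(u)$ be a value of $y$, and let $z$ be a variable. We need a value of $z$ in $G(u)$ that is compatible with $v$. If $z=y$, take $v$. If $z$ is linked to $y$, GAC provides one. Otherwise any value of $z$ in $G(u)$ will do, and there is one because $G(u)\neq\emptyset$. So $G(u)$ is closed. Taking for $z$ the variable of $u$ gives $v\sim u$.

On a binary CN, a non-empty closed subset of $N(u)$ is a choice of non-empty, arc-consistent subdomains of $P|_u$. It is therefore contained in the greatest such choice, $G(u)$. □

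**Proposition 1.** *DC is stronger than PC, and CDC is stronger than PPC.*

*Proof.* Let $\{u,v\}$ be a dual-consistent pair on the ends $x_1,x_k$ of a path. Starting from $v\in G(u)$, walk backwards along the path, choosing at each step a value in $G(u)$ compatible with the previous one. This is possible because $G(u)$ is closed. The walk ends at $u$, the only value of $x_1$ in $G(u)$. So the pair is consistent on the path. DC lets us apply this to every path, and CDC to every path whose ends are linked. □

**Proposition 2.** *A binary CN in which every path of length 2 is consistent satisfies DC.*

*Proof.* Let $\{u,v\}$ be a pair. For every $w\in N(u)\setminus\{u\}$ and every variable $z$, the hypothesis gives a value $t$ of $z$ with $u\sim t\sim w$. This $t$ lies in $N(u)$ and is compatible with both $w$ and $u$. As at least one such $w$ exists, namely $v$, the set $N(u)$ is closed. By Lemma 1, $v\in N(u)\subseteq G(u)$. By symmetry, $u\in G(v)$. □

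In the examples, we use the fact that a pair contained in a solution is dual-consistent and is consistent on every path.

**Proposition 3.** *Some non-binary CN satisfies sPC but not CDC.*

*Proof.* Let $P_1$ have variables $w,x,y,z\in\{0,1\}$, the quaternary constraint $w=x=y=z$, and the binary constraint $x\le y$. Every value is in a solution, so GAC holds. Every pair extends to a complete assignment satisfying $x\le y$, and paths ignore the quaternary constraint, so PC holds. But assigning $x=0$ forces $y=0$, so the linked pair $\{(x,0),(y,1)\}$ is not dual-consistent. □

### 3.2 Results on Conservative Consistencies

**Proposition 4.** *Some binary CN satisfies sPPC but not CDC.*

*Proof.* Let $P_2$ have variables $x,y_1,y_2,y_3\in\{0,1\}$ and $z\in\{1,2,3\}$, with the six constraints
$$x=1\Rightarrow y_i=1,\qquad y_i=1\Rightarrow z\ne i\qquad(i=1,2,3).$$
Every value has a support on each of its constraints. Assigning $x=1$ forces $y_1=y_2=y_3=1$, which empties the domain of $z$. So the linked pairs $\{(x,1),(y_i,1)\}$ are not dual-consistent, and CDC fails.

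Every assignment with $x=0$, $z=j$ and $y_j=0$ is a solution, and these solutions contain all the other linked pairs. It remains to check $\{(x,1),(y_i,1)\}$ on a closed graph-path between $x$ and $y_i$. Give the value 1 to every occurrence of $x,y_1,y_2,y_3$. Each occurrence of $z$ lies between some $y_j$ and some $y_k$, so give it a value outside $\{j,k\}$. This is the required chain, and PPC holds. □

**Proposition 5.** *Some binary CN satisfies sCPC but not PPC.*

*Proof.* Let $P_3$ have variables $x_1,\dots,x_4\in\{0,1\}$ and the four constraints $x_1\le x_2\le x_3\le x_4\le x_1$. Every value is in a solution, so $P_3$ is arc-consistent. No three variables are pairwise linked, so CPC holds vacuously. The pair $\{(x_2,1),(x_1,0)\}$ is not consistent on the closed graph-path $\langle x_2,x_3,x_4,x_1\rangle$. □

By definition, DC implies CDC and PPC implies CPC. Propositions 1–5 therefore give the main theorem.

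**Theorem 1.**

(a) *On binary CNs, DC is equivalent to PC. On CNs of arbitrary arity, DC is strictly stronger than PC.*

(b) *CDC is strictly stronger than PPC, and PPC is strictly stronger than CPC, both on binary CNs and on CNs of arbitrary arity.*

*The same statements hold for the strong variants.*

## 4. Relationships with Other Consistencies

We now recover the other comparisons made by LCV. Throughout this section, domains are assumed to be non-empty. Without this assumption, an unconstrained variable with an empty domain would be a trivial counterexample to Proposition 6(c).

A pair $\{u,v\}$ is *3-consistent* if every third variable has a value $w$ such that $\{u,v,w\}$ satisfies all the constraints it covers. It is *2-singleton arc-consistent* if $GAC((P|_u)|_v)\ne\bot$. The properties 3C and 2SAC require these conditions of all pairs, and C3C and C2SAC require them of linked pairs.

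A CN satisfies SAC if $G(u)\ne\emptyset$ for every value $u$, which implies GAC. It satisfies BiSAC if, for every value $u$, enforcing GAC on $P|_u$ does not give $\bot$ even after deleting all values $v$ of other variables such that $u\notin G(v)$. A value or a pair contained in a solution passes all of these tests.

### 4.1 Implications

The arguments for (a), (c) and (d) below are essentially those of LCV.

**Proposition 6.**

(a) *2SAC implies DC and 3C. C2SAC implies CDC and C3C.*

(b) *3C implies PC, and C3C implies CPC. On binary CNs, PC implies 3C.*

(c) *On binary CNs, each of PPC and sCPC implies C3C.*

(d) *sDC implies SAC. On binary CNs, sCDC implies SAC.*

*Proof.* (a) Suppose that $GAC((P|_u)|_v)\neq\bot$, and let $S$ be its set of values. Then $\{u,v\}\subseteq S\subseteq G(u)\cap G(v)$, so the pair is dual-consistent. Let $w\in S$ be a value of a third variable. Each constraint covered by $\{u,v,w\}$ has a support in $S$, which can be chosen to contain $w$ if the constraint involves that variable. This support is a restriction of $\{u,v,w\}$, so the pair is 3-consistent.

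(b) A 3-consistent pair is consistent on every path of length 2 between its variables, and the converse holds on binary CNs. This proves the last two claims. For the first, delete the non-binary constraints, which does not affect paths, and apply Propositions 2 and 1.

(c) Let $\{u,v\}$ be a linked pair on $x,y$, and let $z$ be a third variable. If $z$ is linked to both $x$ and $y$, use the path $\langle x,z,y\rangle$. If it is linked to neither, take any value of $z$. If it is linked to just one, say $x$, we only need a value of $z$ compatible with $u$. Arc consistency provides one, and so does PPC applied to $\langle x,z,x,y\rangle$.

(d) Let $u$ be a value of $x$ in a GAC-consistent CN. If $x$ is in no constraint, then $P|_u$ is GAC-consistent. If $x$ is in a binary constraint, then $u$ is in a linked pair $\{u,v\}$, and CDC gives $v\in G(u)$. If $x$ is only in non-binary constraints, then $u$ forms a pair with any value $v$ of another variable, and DC gives $v\in G(u)$. In each case $G(u)\ne\emptyset$. □

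### 4.2 Separations

Two earlier examples give more than we stated. The argument for PC in Proposition 3 shows that $P_1$ satisfies s3C. The CN $P_3$ satisfies sC3C by Proposition 6(c), and it satisfies SAC and BiSAC because each of its values is in a solution. We need six more CNs, of which $P_8$ is adapted from LCV (Proposition 28).

**$P_4$ is binary and satisfies s3C and sDC, but not C2SAC.** Take four variables with domain $\{0,1,2\}$, required to be pairwise different. The CN is arc-consistent, and any two colours leave a third, so s3C holds. Proposition 2 gives DC. Assigning a pair leaves the same single colour to the other two variables, so C2SAC fails.

**$P_5$ is binary and satisfies sC2SAC and SAC, but not PC.** Take $x,y,z\in\{0,1\}$ with the constraints $x=y$ and $y=z$. Every value and every linked pair is in a solution. The pair $\{(x,0),(z,1)\}$ is not consistent on $\langle x,y,z\rangle$.

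**$P_6$ is binary and satisfies CPC, but not C3C.** Take $x,y,z\in\{0,1\}$ with the constraints $x<y$ and $y=z$. CPC holds vacuously. The linked pair $\{(y,0),(z,0)\}$ does not extend to $x$.

**$P_7$ satisfies sDC, but not C3C.** Take $x,y,z\in\{0,1,2\}$ with the three binary difference constraints, and a ternary constraint requiring two of the variables to be equal. There is no solution, so C3C fails. Let $\{a,b,c\}=\{0,1,2\}$. The subdomains $\{a\},\{b,c\},\{b,c\}$ are GAC-consistent, with supports $(a,b,b)$ and $(a,c,c)$ on the ternary constraint. By symmetry, $G(u)=N(u)$ for every $u$, which gives GAC and DC.

**$P_8$ satisfies sCDC, but not SAC.** Take $w,x,y,z\in\{0,1\}$, a constraint on $(w,x,y)$ requiring $w=x$, and a constraint on $(w,x,z)$ requiring $w\ne x$. GAC holds, and there is no linked pair. Assigning $w$ empties the domain of $x$.

**$P_9$ is binary and satisfies sCDC, but not BiSAC.** Take $s,z_j\in\{1,2,3\}$ and $t,y_j,y'_j\in\{0,1\}$ for $j=1,2,3$, with the constraints
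$$s=j\Rightarrow y_j=1,\qquad s=j\Rightarrow y'_j=1,$$
$$y_j=1\Rightarrow z_j\ne1,\qquad y'_j=1\Rightarrow z_j\ne2,\qquad t=1\Rightarrow z_j\ne3.$$
Assigning $s=j$ forces $z_j=3$, and then $t=0$. So the BiSAC test for $(t,1)$ deletes every value of $s$, and BiSAC fails.

Each constraint forbids a single pair, so it is arc-consistent whenever both of its domains have at least two values. In particular, $P_9$ is arc-consistent. We obtain solutions by setting $t=0$, $s=j$, $y_j=y'_j=1$ and $z_j=3$, and giving each block $(y_k,y'_k,z_k)$ with $k\ne j$ any values that satisfy its two internal constraints. These solutions contain every linked pair that does not involve $(t,1)$.

Up to symmetry, the only remaining linked pair is $\{(t,1),(z_1,1)\}$. Assign both values, and delete $(y_1,1)$, $(s,1)$, $(z_2,3)$ and $(z_3,3)$. Only $t$, $z_1$ and $y_1$ are left with fewer than two values, and no forbidden pair remains on any constraint involving them. The result is arc-consistent with non-empty domains, so CDC holds.

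### 4.3 Summary of the Relationships

We write $\phi\xrightarrow{i}\psi$ when $\phi$ is stronger than $\psi$ and $P_i$ satisfies $\psi$ but not $\phi$. For an incomparability, we name first a CN satisfying only the first property, then one satisfying only the second.

**Theorem 2.** *Consider CNs with non-empty domains.*

(a) *On binary CNs,*
$$\mathrm{2SAC}\xrightarrow{4}\mathrm{DC}=\mathrm{PC}=\mathrm{3C}\xrightarrow{5}\mathrm{CDC}\xrightarrow{2}\mathrm{PPC}\xrightarrow{3}\mathrm{C3C}\xrightarrow{6}\mathrm{CPC},$$
$$\mathrm{2SAC}\xrightarrow{5}\mathrm{C2SAC}\xrightarrow{4}\mathrm{CDC},$$
*and C2SAC is incomparable with PC $(P_5,P_4)$. The same holds for the strong variants, except that $\mathrm{sC3C}=\mathrm{sCPC}$. Moreover, $\mathrm{SAC{+}CDC}=\mathrm{sCDC}\xrightarrow{3}\mathrm{SAC}$, and sCDC is incomparable with BiSAC $(P_9,P_3)$.*

(b) *On CNs of arbitrary arity,*
$$\mathrm{2SAC}\xrightarrow{4}\mathrm{DC}\xrightarrow{1}\mathrm{PC}\xrightarrow{5}\mathrm{PPC}\xrightarrow{3}\mathrm{CPC},\qquad \mathrm{2SAC}\xrightarrow{4}\mathrm{3C}\xrightarrow{7}\mathrm{PC},$$
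$$\mathrm{2SAC}\xrightarrow{5}\mathrm{C2SAC}\xrightarrow{4}\mathrm{CDC}\xrightarrow{2}\mathrm{PPC},\qquad \mathrm{DC}\xrightarrow{5}\mathrm{CDC},$$
$$\mathrm{3C}\xrightarrow{5}\mathrm{C3C}\xrightarrow{7}\mathrm{CPC},\qquad \mathrm{C2SAC}\xrightarrow{4}\mathrm{C3C}.$$
*The following are incomparable:*

- *DC and 3C, and likewise CDC and C3C $(P_7,P_1)$;*
- *PC and CDC $(P_1,P_5)$;*
- *PPC and C3C $(P_7,P_3)$;*
- *C2SAC and each of PC, DC and 3C $(P_5,P_4)$.*

*The same holds for the strong variants. Moreover, $\mathrm{sDC}\xrightarrow{5}\mathrm{SAC{+}CDC}\xrightarrow{8}\mathrm{sCDC}$.*

*Proof.* Each implication follows from the definitions or from Propositions 1, 2 and 6. These implications turn the properties verified for each $P_i$ into the separations that carry its label. Adding GAC to both sides preserves an implication, and every example except $P_6$ is GAC-consistent. So everything carries over to the strong variants, except the separation by $P_6$. There, Proposition 6(b,c) gives $\mathrm{sC3C}=\mathrm{sCPC}$ on binary CNs. □

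LCV state some of these incomparabilities for CNs with at least one non-binary constraint. To meet this requirement we proceed as they do, and add to $P_3$ and $P_5$ a ternary constraint on three new variables, say a Boolean clause. The verifications for these two CNs are unchanged.

## 5. Conclusion

On a binary network, PC says that $N(u)$ is closed for every value $u$ occurring in a pair, and a singleton check computes the greatest closed subset of $N(u)$. This is why PC and DC coincide. When only linked pairs are tested, the two notions differ, because propagation can combine three restrictions on a variable where a path combines only two. Together with explicit examples and a few elementary implications, these observations give the comparisons of LCV. We have not revisited their results on computing closures, their algorithms or their experiments.

## References

Bliek, C., & Sam-Haroud, D. (1999). Path consistency on triangulated constraint graphs. In *Proceedings of IJCAI'99*.

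Debruyne, R. (1999). A strong local consistency for constraint satisfaction. In *Proceedings of ICTAI'99*.

Debruyne, R., & Bessière, C. (2001). Domain filtering consistencies. *Journal of Artificial Intelligence Research*, 14, 205–230.

Kozik, M. (2016). Weak consistency notions for all the CSPs of bounded width. In *Proceedings of LICS'16*. arXiv:1605.00565.

Lecoutre, C., Cardon, S., & Vion, J. (2007a). Conservative dual consistency. In *Proceedings of AAAI'07*.

Lecoutre, C., Cardon, S., & Vion, J. (2007b). Path consistency by dual consistency. In *Proceedings of CP'07*, pp. 438–452.

Lecoutre, C., Cardon, S., & Vion, J. (2011). Second-order consistencies. *Journal of Artificial Intelligence Research*, 40, 175–219. arXiv:1401.3872.

Mackworth, A. K. (1977). Consistency in networks of relations. *Artificial Intelligence*, 8, 99–118.

McGregor, J. J. (1979). Relational consistency algorithms and their application in finding subgraph and graph isomorphisms. *Information Sciences*, 19, 229–250.

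Montanari, U. (1974). Networks of constraints: Fundamental properties and applications to picture processing. *Information Sciences*, 7, 95–132.

Walsh, T. (2000). SAT v CSP. In *Proceedings of CP'00*.
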